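\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sa}{\mathtt{a}}
\newcommand{\sbb}{\mathtt{b}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\id}{id}

\title{The Reachability Problem for Shallow Neural-Network Control Systems \\ with One or Two Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability for Shallow Neural-Network Control Systems}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a neural-network control system, a ReLU network repeatedly reads the state of a plant and chooses the next control input.
Schilling and Zimmermann proved that reachability is undecidable for the trivial plant and integral weights, using either three state variables and six hidden layers, or unboundedly many state variables and one hidden layer.
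We show that two state variables and one hidden layer suffice, for one fixed network with integral weights.
For integral weights, both numbers are optimal.
With rational weights, we show that a network with one input, one output, and one hidden layer makes reachability undecidable for \emph{every} single-input single-output linear plant whose transfer function is not of the form $\kappa/(z^m-\alpha)$.
\end{abstract}

\section{Introduction}

A \emph{neural-network control system} (NNCS) is a feedback loop in which a plant is steered by a deep neural network (DNN).
To certify such a loop as safe, one has to rule out that an execution leads from an initial state to a bad state.
This is the reachability problem for NNCS.

Schilling and Zimmermann~\cite{SZ} proved the problem undecidable, even for the \emph{trivial} plant, whose next state is the control input.
Their networks have integral weights and come in two shapes: three inputs and outputs with six hidden layers, or one hidden layer with a number of inputs and outputs that grows with the simulated machine.
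This leaves two questions.
How small can the dimension and the depth be at the same time?
And is the trivial plant to blame?
After all, it lets the controller read and overwrite the whole state, whereas a real controller may have just one sensor and one actuator.

We answer the first question for integral weights.
In Section~\ref{sec:integral}, we construct a fixed network with two inputs, two outputs, and one hidden layer for which it is undecidable whether a given point reaches the origin.
The network runs a queue machine: it reads the leading digits of a number and writes trailing digits.
Without a hidden layer, the problem is decidable by a classical result~\cite{KL}.
In Section~\ref{sec:decidable}, we show that it is also decidable in dimension one, for any depth and any initial and target intervals.

In Section~\ref{sec:linear}, we answer the second question.
Take any rational linear plant with one sensor and one actuator whose transfer function is not of the form $\kappa/(z^m-\alpha)$.
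We show that some network with rational weights, \emph{one input, one output, and one hidden layer} makes reachability undecidable for this plant.
An example is a point mass on a line whose controller sees only the position.
For the excluded plants, the sensor readings are just $m$ interleaved orbits of a map of the line; we make no claim about them for rational weights.
If the controller sees the whole state, then one hidden layer suffices for every linear plant whose controllable subspace has dimension at least two.

\subsection{Related work}

Recurrent networks of larger dimension simulate Turing machines, with saturated~\cite{SS} as well as with ReLU activations~\cite{Hy}.
Moore~\cite{Moore} and Koiran et al.~\cite{KCG} simulated Turing machines by piecewise-affine maps of the plane.
The maps in~\cite{KCG} can be taken continuous, so the representation theorem of Arora et al.~\cite{ABMM} turns them into networks with two hidden layers; they need non-integral coefficients.
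Ben-Amram~\cite{BA} proved undecidability results for piecewise-affine maps on $\Z^2$ with integral coefficients, which are not required to be continuous, and decidability results on $\Z$.
Our decision procedure is close in spirit to the latter, but starts from intervals of real numbers.
For maps of the line with rational coefficients, see~\cite{GKO}.

Recently, Bournez et al.~\cite{BCW} studied iterated networks of width three and four whose depth grows with the simulated machine.
Their bounds are incomparable to ours: our networks have one hidden layer, whose width we do not optimize.
Bell and Potapov~\cite{BP} proved undecidability for piecewise-linear systems with two pieces in dimension~$12$.
In all these undecidability proofs, the linear part of the dynamics is designed by the reduction.
We are not aware of an earlier result in which the plant, the sensor, and the actuator are prescribed and almost arbitrary.

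We borrow several ideas.
The encoding of a tape by two numbers with gaps between their digits is from~\cite{Moore,SS,KCG}.
Storing several functions on disjoint intervals of one function, so that one H\'enon-like map imitates a composition of such maps, is a device of Turaev~\cite{Tu}.
It gives us access to periodic output feedback, which has been studied for pole assignment~\cite{AW}.
Lemma~\ref{lem:transitive} is a version over $\Q$ of a controllability criterion for bilinear systems by Evans and Murthy~\cite{EM}.
The orthogonality relation in the proof of Lemma~\ref{lem:plane} is modeled on McLaughlin's analysis of groups generated by transvections~\cite{McL}.

\section{Preliminaries}

We use the model of~\cite{SZ}.

\begin{definition}[Neural network]
A \emph{layer} is an affine map with rational coefficients, followed in each coordinate by the identity or by $\relu(t)=\max\{t,0\}$.
A \emph{DNN} is a composition of layers, of which all but the last are \emph{hidden}.
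It is \emph{integral} if all weights and biases are integers.
It is \emph{shallow} if it consists of one hidden layer with ReLU activations and an output layer with identity activations.
A \emph{scalar network} is a shallow network with one input and one output.
\end{definition}

Since $t=\relu(t)-\relu(-t)$, we can add affine terms to a shallow network.
Scalar networks compute exactly the continuous functions $\R\to\R$ that consist of finitely many affine pieces with rational coefficients.
Hence they are closed under rational linear combinations, composition, and inversion of bijections.
By linear interpolation, we can also \emph{glue} them: scalar networks prescribed on finitely many disjoint compact intervals are restrictions of a single scalar network.

\begin{definition}[Neural-network control system]
An NNCS of dimension $d$ consists of a plant $P\colon\R^{d+r}\to\R^d$ and a DNN $N\colon\R^d\to\R^r$.
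Its \emph{closed loop} is the map $C_{P,N}(x)=P(x,N(x))$.
The \emph{trivial} plant is $P(x,u)=u$.
\end{definition}

A \emph{polyhedron} is a set defined by finitely many non-strict linear inequalities with rational coefficients.

\begin{problem}[Reachability problem for NNCS]
The input is an NNCS $(P,N)$ and two polyhedra $X_0,\varphi\subseteq\R^d$.
Decide whether $C_{P,N}^k(X_0)\cap\varphi\neq\emptyset$ for some $k\in\nats$.
\end{problem}

When we speak of the reachability problem of a fixed NNCS, only $X_0$ and $\varphi$ are part of the input.

\section{Undecidability in the plane}\label{sec:integral}

In this section, we prove undecidability for integral shallow networks in dimension two.
We reduce from the halting problem for queue machines.

A \emph{queue machine} has a finite set $Q$ of states, a finite alphabet $\Delta$, and a partial function $Q\times\Delta\to Q\times\Delta^3$, whose entries we call rules.
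A configuration is a word $qa_1\cdots a_n$ with $q\in Q$, $a_i\in\Delta$, and $n\ge1$.
If there is a rule $(q,a_1)\mapsto(q',w)$, then its successor is $q'a_2\cdots a_nw$.
Otherwise the machine halts.
The next fact is folklore; we include the argument because of our normal form.

\begin{proposition}\label{prop:queue}
There is a queue machine for which it is undecidable whether it halts from a given configuration.
\end{proposition}

\begin{proof}
Take a universal Turing machine with a one-way infinite tape.
Write its configuration as a sequence of cells followed by a marker~$\$$, where the scanned cell carries the state and the last cell is an unscanned blank.
The next content of a cell depends only on this cell and its neighbors.
The queue machine remembers the last two cells read since the last marker.
On reading a cell, it appends the next content of the preceding cell, if there is one.
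On reading~$\$$, it appends the next content of the last cell, a blank, and~$\$$.
It halts on reading a cell that carries a halting state.
Finally, we pad all appended words to length three with a new letter~$\#$ and add the rules $(q,\#)\mapsto(q,\#\#\#)$.
Each pass through the queue is finite and simulates one step. \qed
\end{proof}

A shallow network cannot make arbitrary case distinctions in the plane.
It can, however, distinguish cones that are separated by gaps.
For an integer $n\ge 1$, let
\[
C_j=\{(u,v)\in\nats^2\mid v\ge1,\ 2jv\le u\le(2j+1)v\}\qquad(0\le j<n),
\]
and let $C_n=\{(u,0)\in\nats^2\mid u\ge1\}$.

\begin{lemma}\label{lem:cones}
For all affine functions $g_0,\dots,g_n\colon\R^2\to\R$ with integral coefficients, there is an integral shallow network that agrees with $g_j$ on $C_j$ for every $j$.
\end{lemma}

\begin{proof}
For $1\le j\le n$, let $L_j(u,v)=2u-(4j-1)v$.
On $C_i$ we have $L_j\le -v$ if $i<j$, we have $L_j\ge v$ if $j\le i<n$, and we have $L_j=2u$ if $i=n$.
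Moreover, $u\le 2nv$ on $C_i$ for $i<n$.
So there is a positive integer $K$ such that $|g_j-g_{j-1}|\le K|L_j|$ on all $C_i$, for all $j$.
Consider
\[
g_0+\sum_{j=1}^n\bigl(\relu(KL_j+g_j-g_{j-1})-\relu(KL_j)\bigr).
\]
On $C_i$, the $j$-th summand equals $g_j-g_{j-1}$ if $j\le i$ and vanishes otherwise.
Thus the value is $g_i$. \qed
\end{proof}

\begin{theorem}\label{thm:integral}
There is an integral shallow network $N\colon\R^2\to\R^2$ such that, with the trivial plant, it is undecidable whether a given point of $\nats^2$ reaches the origin.
The same holds for the target set $\{(u,v)\mid v=0\}$.
\end{theorem}

\begin{proof}
Take the machine of Proposition~\ref{prop:queue} and a sufficiently large even base $\beta$.
Identify the letters with distinct even digits and the states with distinct nonzero digits.
Write $\langle w\rangle$ for the value of a word $w$ in base $\beta$.
We encode the configuration $qa_1\cdots a_k$ by
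\[
(x,y)=(\langle qa_1\cdots a_k\rangle,\ \beta^{k-1}).
\]
Let $n=\beta^2/2$ and $j=(\beta q+a_1)/2$.
Then $1\le j<n$, the number $j$ determines $(q,a_1)$, and $x-2jy=\langle a_2\cdots a_k\rangle<y$.
Hence $(x,y)\in C_j$.

For each rule $(q,a_1)\mapsto(q',w)$, with $j$ as above, define
\[
g_j(u,v)=\beta^3\bigl(u-2jv+q'v\bigr)+\langle w\rangle .
\]
Let $g_0(u,v)=\beta^2u$, and let all other $g_j$, including $g_n$, be zero.
Lemma~\ref{lem:cones} yields a network $g$, and we put $N(u,v)=(v,g(u,v))$.

If the configuration has a successor, then the successor is encoded by $(x',y')=(g_j(x,y),\beta^2y)$.
Since $1\le y\le x'$, we have $(y,x')\in C_0$.
So $N$ maps
\[
(x,y)\mapsto(y,x')\mapsto(x',y'),
\]
and all these coordinates are positive.
If there is no successor, then $N$ maps $(x,y)\mapsto(y,0)\mapsto(0,0)$.
Thus each of the two targets is reached if and only if the machine halts. \qed
\end{proof}

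The hidden layer cannot be removed, as point-to-point reachability is decidable for affine maps~\cite{KL}.
On the other hand, only one output of $N$ is nonlinear, and a standard plant can take over the other one.
The \emph{point mass}, or double integrator, is the plant $P((p,v),u)=(p+v,v+u)$.

\begin{corollary}
There is an integral shallow network with two inputs and one output such that, with the point mass as the plant, it is undecidable whether a given point of $\Z^2$ reaches the origin.
\end{corollary}

\begin{proof}
Use the control input $g(p,p+v)-p-2v$.
In the coordinates $(p,p+v)$, the closed loop is the map $N$ from Theorem~\ref{thm:integral}. \qed
\end{proof}

\section{Undecidability for linear plants}\label{sec:linear}

In this section, the plant is prescribed, and the controller reads one number and returns one number.

\begin{definition}[Single-loop plant]
A \emph{single-loop plant} is a triple $(A,b,c)$ of a matrix $A\in\Q^{d\times d}$, a column $b\in\Q^d$, and a row $c\in\Q^{1\times d}$.
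With a scalar network $f$, it forms the NNCS with $P(x,u)=Ax+bu$ and $N(x)=f(cx)$.
Its \emph{transfer function} is
\[
G(z)=c(zI-A)^{-1}b=\sum_{j\ge1}cA^{j-1}b\,z^{-j}.
\]
The plant is \emph{degenerate} if $G(z)=\kappa/(z^m-\alpha)$ for some $\alpha,\kappa\in\Q$ and $m\ge1$.
\end{definition}

We will show that every nondegenerate plant has a scalar controller with an undecidable reachability problem.
The proof has three parts.
First, we treat a special family of maps of the plane.
Second, we show that the plant can imitate such maps if it may apply a sequence of different controllers.
Third, we merge this sequence into one controller.

We need some notation.
A triple $(A,e,c)$ is \emph{minimal} if the columns $A^je$ with $0\le j<d$ are linearly independent (controllability), and so are the rows $cA^j$ with $0\le j<d$ (observability).
For a minimal triple with invertible $A$, a column $v$, and a scalar network $f$, let
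\[
\Sigma_{v,f}(x)=x+v\,f(cx)\qquad\text{and}\qquad T_f=A\circ\Sigma_{e,f}.
\]
We call $T_f$ a \emph{step}; it is the closed loop of the plant $(A,Ae,c)$ with controller~$f$.
A \emph{path} is a sequence of rational vectors with $x_{j+1}=A(x_j+u_je)$ for some $u_j\in\Q$.
By controllability, any two rational vectors are joined by a path of length $d$.
Finally, let $h_j=cA^je$ for $j\in\Z$ and $J=\{j\ge1\mid h_j\ne0\}$.
By observability, $J$ is nonempty.
The triple is \emph{primitive} if $\gcd J=1$.

\subsection{H\'enon-like maps}

For a rational $\delta\ne0$ and a scalar network $f$, let
\[
H_{\delta,f}(\xi,\eta)=(\eta,\ f(\eta)-\delta\xi).
\]
This map is a bijection, so we simulate reversible machines.

A \emph{reversible Turing machine} has one two-way infinite tape, a direction $\dir(q)\in\{-1,1\}$ for each state $q$, and rules $(q,\sa)\mapsto(q',\sbb)$ that form an injective partial function.
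Such a rule overwrites the scanned symbol $\sa$ by $\sbb$, enters $q'$, and moves the head in direction $\dir(q')$.
The machine halts if no rule applies.

\begin{proposition}[\cite{MSG,Morita}]\label{prop:reversible}
There is a reversible Turing machine for which it is undecidable whether it halts from a given configuration with finitely many nonblank cells.
\end{proposition}

The cited sources also allow rules that do not move the head.
Each of them can be replaced by a move to the right into a fresh copy of the new state, followed by a move back; this preserves reversibility.

The map $H_{\delta,f}$ multiplies areas by $|\delta|$, and the plant may force a value $|\delta|\neq 1$ on us.
We absorb a contraction by padding the tape, and we reduce an expansion to a contraction by reversing time.

\begin{lemma}\label{lem:henon}
For every rational $\delta\neq0$, there are a scalar network $f$, compact rational boxes $Z\subseteq Y\subseteq\R^2$, and a computable sequence of points $p_i\in\Q^2$ with the following properties, where $F=H_{\delta,f}$ if $|\delta|\le1$ and $F=H_{\delta,f}^{-1}$ otherwise.
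\begin{itemize}
\item The $F$-orbit of $p_i$ stays in $Y$ up to its first visit to $Z$, and forever if there is no such visit.
\item It is undecidable, given $i$, whether this orbit visits $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Swapping the two coordinates conjugates $H_{\delta,f}^{-1}$ to $H_{1/\delta,f/\delta}$.
So we may assume $|\delta|\le1$.
Let $\varepsilon=0$ if $|\delta|=1$, and $\varepsilon=1$ otherwise.

\smallskip\noindent\emph{Padding.}
Take the machine of Proposition~\ref{prop:reversible} and add a new symbol $\#$ with the rules $(q,\#)\mapsto(q,\#)$.
The rules remain injective.
We write a configuration as $(q,\mu,\nu)$, where $\mu$ lists the cells in direction $\dir(q)$, starting with the scanned one, and $\nu$ lists the remaining cells in the opposite direction.
We let a rule $(q,\sa)\mapsto(q',\sbb)$ act by
\[
(q,\sa\mu',\nu)\mapsto
\begin{cases}
(q',\ \mu',\ \sbb\#^\varepsilon\nu)&\text{if }\dir(q')=\dir(q),\\
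(q',\ \nu,\ \sbb\#^\varepsilon\mu')&\text{otherwise.}
\end{cases}
\]
After erasing all $\#$, an old rule performs a step of the original machine, and a new rule changes nothing.
Only finitely many new rules can be applied in a row.
Hence padding does not affect halting.

\smallskip\noindent\emph{Encoding.}
Number the symbols $0,\dots,n-1$, with the blank as $0$.
Choose an even $\ell\ge8$ and a rational $\beta\ge2n$ with $\beta^{-\varepsilon}=\delta^\ell$.
For a sequence $\mu$ that is eventually blank, let $[\mu]=\sum_{i\ge0}\mu_i\beta^{-i}$.
This is a rational number in $[\mu_0,\mu_0+\frac12]$.
Choose pairwise distinct multiples $D_q,E_q$ of $2n$, two for each state.
The \emph{code} of $(q,\mu,\nu)$ is
\[
(\xi,\eta)=\bigl(D_q+\dir(q)[\nu],\ E_q+[\mu]\bigr).
\]
Its coordinates lie in the intervals
\begin{equation}\label{eq:intervals}
D_q+\dir(q)\,[\sa,\sa+\tfrac12]\qquad\text{and}\qquad E_q+[\sa,\sa+\tfrac12],
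\end{equation}
where $q$ and $\sa$ range over all states and symbols.
These intervals are pairwise disjoint.
Each rule $\tau$ acts on codes by a rational affine map $\Phi_\tau$.
In the two cases above, its linear part is
\[
\begin{pmatrix}\beta^{-1-\varepsilon}&0\\0&\beta\end{pmatrix}
\qquad\text{and}\qquad
\dir(q)\begin{pmatrix}0&-\beta^{-\varepsilon}\\1&0\end{pmatrix},
\]
respectively.
Both matrices have determinant $\delta^\ell$.

\smallskip\noindent\emph{Factoring a rule.}
Let $M_k=\left(\begin{smallmatrix}0&1\\-\delta&k\end{smallmatrix}\right)$.
Then
\[
M_kM_0=-\delta\begin{pmatrix}1&0\\k&1\end{pmatrix}
\qquad\text{and}\qquad
M_0M_k=-\delta\begin{pmatrix}1&-k/\delta\\0&1\end{pmatrix}.
\]
Every matrix in $\mathrm{SL}_2(\Q)$ is a product of four rational triangular matrices with unit diagonal.
So the linear part of $\Phi_\tau$ equals $M_{k_\ell}\cdots M_{k_1}$ for some $k_i\in\Q$.
Define linear forms by $\lambda_0=\xi$, $\lambda_1=\eta$, and $\lambda_{i+1}=k_i\lambda_i-\delta\lambda_{i-1}$.
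Let $s_i=\lambda_i+t_i$, where $t_0=t_1=0$, the constants $t_\ell,t_{\ell+1}$ are given by $(s_\ell,s_{\ell+1})=\Phi_\tau$, and $t_2,\dots,t_{\ell-1}\in\Q$ are still free.
For $1\le i\le\ell$, we have
\begin{equation}\label{eq:rec}
s_{i+1}=f_{\tau,i}(s_i)-\delta s_{i-1},\quad\text{where } f_{\tau,i}(y)=k_i(y-t_i)+t_{i+1}+\delta t_{i-1}.
\end{equation}

\smallskip\noindent\emph{The network.}
Let $\tau$ be the rule $(q,\sa)\mapsto(q',\sbb)$.
On the codes to which $\tau$ applies, each $s_i$ takes its values in a compact interval $I_{\tau,i}$.
We take
\[
I_{\tau,1}=E_q+[\sa,\sa+\tfrac12]\qquad\text{and}\qquad I_{\tau,\ell}=D_{q'}+\dir(q')\,[\sbb,\sbb+\tfrac12].
\]
Since the rules form an injective function, no interval from~\eqref{eq:intervals} is used twice.
With the free constants, we shift all remaining $I_{\tau,i}$ so that they are disjoint from each other and from~\eqref{eq:intervals}.
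Let $\rho$ be an integer such that $[-\rho,\rho]$ contains all $I_{\tau,i}$ and all intervals~\eqref{eq:intervals}.
By gluing, there is a scalar network $f$ that equals $f_{\tau,i}$ on each $I_{\tau,i}$, and equals $3\rho$ on $E_q+[\sa,\sa+\frac12]$ whenever $(q,\sa)$ has no rule.

By~\eqref{eq:rec}, $\ell$ applications of $H_{\delta,f}$ turn the code of a configuration into the code of its successor without leaving $[-\rho,\rho]^2$.
The code $(\xi,\eta)$ of a halting configuration is mapped to $(\eta,3\rho-\delta\xi)$, which lies in $Z=[-\rho,\rho]\times[2\rho,4\rho]$.
It remains to put $Y=[-4\rho,4\rho]^2$ and to let the $p_i$ be the codes of the configurations of the original machine. \qed
\end{proof}

\subsection{Sequences of controllers}

In this subsection, $(A,e,c)$ is a minimal and primitive triple with $A$ invertible and $d\ge2$.
All rows, columns, and matrices are rational.
Let $\T$ be the set of nonempty compositions of steps, let $S$ be the semigroup of invertible linear maps in $\T$, and let $\Gamma$ be the group generated by $S$.
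The maps $\Sigma_{e,f}$ are closed under composition, so
\begin{equation}\label{eq:absorb}
T\circ\Sigma_{e,f}\in\T\quad\text{for all $T\in\T$ and all scalar networks $f$.}
\end{equation}
Let $R_k=I+kec$ for $k\in\Q$.
This matrix is invertible if and only if $1+k\,ce\ne0$.
In that case $AR_k\in S$ and $R_k\in\Gamma$, and the inverse of $R_k$ has the same form.

The main difficulty is that we may not use inverses of steps.
The next lemma serves as a substitute.

\begin{lemma}\label{lem:transitive}
For all nonzero columns $v,w$, there is an $s\in S$ with $sv=w$.
For all nonzero rows $\psi,\chi$, there is an $s\in S$ with $\psi s=\chi$.
\end{lemma}

\begin{proof}
We use only products of invertible matrices $AR_k$.
Their transposes are conjugate, via $A^{\top}$, to the corresponding products for $(A^\top,c^\top,e^\top)$, and this triple satisfies the same assumptions.
So it suffices to treat columns.

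Call $x$ \emph{visible} if $cx\ne0$ and $cA^{-1}x\ne0$, and call a path visible if all its vectors are.
On a visible path, $x_{j+1}=AR_kx_j$ for $k=u_j/(cx_j)$.
Here $R_k$ is invertible, because $cA^{-1}x_{j+1}=(1+k\,ce)\,cx_j$.

Let $x_0=v$ and $x_{j+1}=AR_{k_j}x_j$ with indeterminates $k_j$.
For $j_1<\dots<j_t<n$, the coefficient of $k_{j_1}\cdots k_{j_t}$ in the polynomial $cx_n$ is
\[
h_{n-j_t}\,h_{j_t-j_{t-1}}\cdots h_{j_2-j_1}\;cA^{j_1}v .
\]
By observability, the last factor is nonzero for some $j_1$.
By primitivity, every large integer is a sum of elements of $J$.
Hence $cx_n$ is a nonzero polynomial for all large $n$, and so is $cA^{-1}x_n=(1+k_{n-1}\,ce)\,cx_{n-1}$.
Finitely many nonzero polynomials have a common rational non-root.
Thus some product of invertible matrices $AR_k$ maps $v$ to the first vector $v'$ of a visible path of length $d$.

The triple $(A^{-1},e,c)$ is minimal, too.
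It is also primitive.
Indeed, for $m\ge2$, every integral power of $A^m$ is a linear combination of the $A^{-mi}$ with $i\ge1$.
So if $h_j$ vanished for all negative $j$ not divisible by $m$, it would vanish for all such positive~$j$.
Apply the previous paragraph to this triple and the column $A^{-1}w$, multiply the resulting sequence by $A$, and read it backwards.
We obtain a visible path of length $d$ whose last vector $w'$ is mapped to $w$ by a product of invertible matrices~$AR_k$.

Now consider the affine space of all paths $x_0,\dots,x_{2d}$ from $v'$ to $w'$.
By controllability, it contains a path whose first half is visible and a path whose second half is visible.
So none of the affine functions $cx_j$ and $cA^{-1}x_j$ vanishes identically on this space.
Hence it contains a visible path. \qed
\end{proof}

If $ca=0$, then $\Sigma_{a,f}$ is a shear: it does not change the quantity that it reads.
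We show next that shears are always available, up to a fixed linear map.

\begin{lemma}\label{lem:shear}
There are a column $a\ne0$ with $ca=0$ and a $g\in S$ such that $g\circ\Sigma_{a,f}\in\T$ for every scalar network $f$.
\end{lemma}

\begin{proof}
If $ce=0$, take $a=e$ and $g=A$.
Otherwise, we rescale $e$ so that $ce=1$, which does not change $\T$.

\smallskip\noindent\emph{Claim: some $s\in S$ satisfies $cs=c$ and $se\ne e$.}
Suppose not.
For a row $\psi\ne0$, choose $t\in S$ with $\psi t=c$ and put $\psi^*=te$.
This does not depend on $t$: fix $s\in S$ with $cs=\psi$; then $cst=c$, so $ste=e$ and $te=s^{-1}e$.
It follows that
\[
\psi\psi^*=1\qquad\text{and}\qquad(\psi\gamma)^*=\gamma^{-1}\psi^*
\]
for all $\gamma\in S$, and hence for all $\gamma\in\Gamma$.
For $\lambda\ne0$, the group $\Gamma$ contains
\[
D_\psi(\lambda)=tR_{\lambda-1}t^{-1}=I+(\lambda-1)\psi^*\psi .
\]
If $\chi\neq 0$ and $\chi\psi^*=0$, then $D_\psi(2)$ fixes $\chi$ and therefore $\chi^*$, which means $\psi\chi^*=0$.
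So the relation $\chi\psi^*=0$ is symmetric.

Take any plane $E$ of rows and any nonzero $\psi\in E$.
Complete $\psi$ to a basis of $E$ by a row $\chi$ with $\chi\psi^*=0$.
Let $\omega=\psi+\chi$ and $\theta=\psi\omega^*$, so that $\chi\omega^*=1-\theta$.
Since $\omega\psi^*=\omega\chi^*=1$, symmetry gives $\theta\notin\{0,1\}$.
For $\lambda,\mu\ne0$, the matrix $D_\psi(\lambda)D_\chi(\mu)$ multiplies $\psi$ by $\lambda$ and $\chi$ by $\mu$.
Therefore
\[
\psi(\lambda\psi+\mu\chi)^*=\theta/\lambda\qquad\text{and}\qquad\chi(\lambda\psi+\mu\chi)^*=(1-\theta)/\mu .
\]
Define $\pi(\psi_1,\psi_2)=(\psi_1\psi_2^*)(\psi_2\psi_1^*)$.
Then $\pi(\psi,\lambda\psi+\mu\chi)=\theta$, that is, $\pi(\psi,\cdot)$ is constant on $E$ outside two lines through the origin.
As $\psi$ was arbitrary, the same holds for $\pi(\omega,\cdot)$.
But
\[
\pi(\omega,\lambda\psi+\chi)=(\theta/\lambda+1-\theta)(\theta\lambda+1-\theta)
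\]
takes infinitely many values, and each line through the origin contains at most one of the rows $\lambda\psi+\chi$.
This contradiction proves the claim.

\smallskip
Take $s$ as in the claim, and let $e_i=s^{-i}e$ and $a_i=e_{i-1}-e_i$.
Then $ce_i=1$, $a_i\ne0$, and $ca_i=0$.
By~\eqref{eq:absorb}, for all scalar networks $f_0,\dots,f_d$, the set $\T$ contains
\[
(s\circ\Sigma_{e,f_d})\circ\dots\circ(s\circ\Sigma_{e,f_0})=s^{d+1}\circ\Sigma_{e_d,f_d}\circ\dots\circ\Sigma_{e_0,f_0}.
\]
Let $F_1,\dots,F_d$ be bijective scalar networks, let $F_0=F_{d+1}=\id$, and choose $f_i=F_{i+1}\circ F_i^{-1}-\id$.
If $cx=y$, then after the first $i$ of the maps $\Sigma_{e_j,f_j}$ the value of $c$ is $F_i(y)$.
So all $d+1$ maps together move $x$ by
\[
\sum_{i=0}^d\bigl(F_{i+1}(y)-F_i(y)\bigr)e_i=\sum_{i=1}^d\bigl(F_i(y)-y\bigr)a_i .
\]
The $d$ columns $a_1,\dots,a_d$ lie in $\ker c$, so $\sum_i\lambda_ia_i=0$ with some $\lambda_j\ne0$.
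Given $f$, let $F_i(y)=y+K\lambda_iy$ for $i\ne j$ and $F_j(y)=y+K\lambda_jy+f(y)$.
For a large integer $K$, these maps are bijective, and $x$ is moved by $f(y)a_j$.
Thus $a=a_j$ and $g=s^{d+1}$ are as required. \qed
\end{proof}

We now use the shears to produce an invariant plane on which the plant acts as a H\'enon-like map.

\begin{lemma}\label{lem:plane}
Let $n_0\in\nats$.
There are a rational $\delta\ne0$ and an injective rational linear map $\iota\colon\R^2\to\R^d$ such that, for every scalar network $f$, some composition $T$ of at least $n_0$ steps satisfies $T\circ\iota=\iota\circ H_{\delta,f}$.
If $ce\ne0$, we can take $\delta=1$.
\end{lemma}

\begin{proof}
Take $a$ and $g$ from Lemma~\ref{lem:shear}.
For a column $v\ne0$, let $W_v$ be the span of the rows $ct$ with $t\in S$ and $tv=a$.
We call these rows the generators of $W_v$.
All rows in $W_v$ vanish on $v$.
Let $U_v=\{I+v\psi\mid\psi\in W_v\}$.

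For $s\in S$, the definition gives $W_{sv}\,s\subseteq W_v$.
By Lemma~\ref{lem:transitive}, all $W_v$ therefore have the same dimension, and the inclusion is an equality.
Hence
\begin{equation}\label{eq:equivariant}
W_{\gamma v}\,\gamma=W_v\qquad\text{and}\qquad U_{\gamma v}=\gamma U_v\gamma^{-1}\qquad\text{for all }\gamma\in\Gamma .
\end{equation}
Taking $t\in S$ with $ta=a$, we get $ct\in W_a=W_at$, and so $c\in W_a$.

\smallskip\noindent\emph{Step 1: for every $v\neq 0$, there is an $s_v\in S$ with $s_vU_v\subseteq S$.}
For a generator $\psi=ct$ of $W_v$ and all $k\in\Q$, we have
\begin{equation}\label{eq:generator}
gt\,(I+kv\psi)=g\,(I+kac)\,t\in S .
\end{equation}
Let $W\subseteq W_v$ be a maximal subspace for which some $s\in S$ satisfies $s(I+v\chi)\in S$ for all $\chi\in W$.
Suppose $W\ne W_v=W_{sv}\,s$.
Then $\psi s\notin W$ for some generator $\psi$ of $W_{sv}$.
By~\eqref{eq:generator} for the column $sv$, there is an $s'\in S$ such that $S$ contains
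\[
s'\bigl(I+k(sv)\psi\bigr)\cdot s\,(I+v\chi)=s's\,\bigl(I+v(k\psi s+\chi)\bigr)
\]
for all $k\in\Q$ and $\chi\in W$.
This contradicts maximality.
In particular, $U_v\subseteq\Gamma$.

\smallskip\noindent\emph{Step 2: for all nonzero columns $w_1,\dots,w_n$, there is an $s\in S$ such that}
\begin{equation}\label{eq:slots}
s\,u_n\cdots u_1\circ\Sigma_{a,f}\in\T\quad\text{for all $u_i\in U_{w_i}$ and all scalar networks $f$.}
\end{equation}
For $n=0$, take $s=g$.
To append a column $w$, replace $s$ by $s_{sw}s$.
Indeed, for $u\in U_w$ we have $s_{sw}s\,u=s_{sw}(sus^{-1})\,s$, and $s_{sw}(sus^{-1})\in S$ by~\eqref{eq:equivariant} and Step~1.

\smallskip\noindent\emph{Step 3: an orthogonality relation.}
For nonzero columns $x,v$, write $x\perp v$ if all rows in $W_v$ vanish on $x$.
This relation is $\Gamma$-invariant, and $cx\ne0$ implies $x\not\perp a$.
We observe:
\begin{equation}\label{eq:transfer}
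\text{if $\psi\in W_v$, $\psi x=0$, and $v\not\perp x$, then $\psi\in W_x$.}
\end{equation}
To see this, take $\chi\in W_x$ with $\chi v\ne0$.
The matrix $I+v\psi\in\Gamma$ fixes $x$, so by~\eqref{eq:equivariant} the space $W_x$ contains $\chi(I+v\psi)-\chi=(\chi v)\psi$.

It follows that $\perp$ is symmetric.
Indeed, if $x\perp v$ and $v\not\perp x$, then~\eqref{eq:transfer} gives $W_v\subseteq W_x$.
The dimensions agree, so $W_x=W_v$ vanishes on $v$, a contradiction.
We deduce two facts for every column $v\notin\Q a$.
\begin{enumerate}
\item[(i)] If $x\not\perp a$, there are $v'\in\{v,v+a\}$ and $\psi\in W_{v'}$ with $\psi x\ne0$.
\item[(ii)] If $cx\ne0$ and $cv=0$, we can moreover achieve $\psi a=0$.
\end{enumerate}
If (i) failed, symmetry would give $v\perp x$ and $v+a\perp x$, hence $a\perp x$, and so $x\perp a$.
For (ii), suppose that the row from (i) has $\psi a\ne0$.
Then $a\not\perp v'$, $c\in W_a$, and $cv'=0$.
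So $c\in W_{v'}$ by~\eqref{eq:transfer}, and we can use $c$ instead of $\psi$.

\smallskip\noindent\emph{Step 4: the invariant plane.}
Choose a basis $a,v_1,\dots,v_{d-2}$ of $\ker c$ and a column $v_{d-1}$ with $cv_{d-1}\ne0$.
Apply Step~2 to the sequence
\[
v_1,\ v_1+a,\ \dots,\ v_{d-1},\ v_{d-1}+a .
\]
We may replace the resulting $s$ by $tA^{n_0}s$ for any $t\in S$.
So by Lemma~\ref{lem:transitive}, we may assume that $csa\ne0$ and that all maps in~\eqref{eq:slots} are compositions of at least $n_0$ steps.

We first choose the two factors $u_i$ that belong to $v_{d-1}$ and $v_{d-1}+a$.
Since $sa\not\perp a$, invariance and symmetry give $s^{-1}a\not\perp a$.
Take $v'$ and $\psi$ from (i) for $v=v_{d-1}$ and $x=s^{-1}a$, and let $\tilde s=s(I+kv'\psi)$; the other factor is the identity.
Put $w=\tilde sa$ and $z=\tilde s^{-1}a$.
Then $cw$ is an affine function of $k$ that is nonzero at $k=0$, and
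\[
cz=cs^{-1}a-k\,(\psi s^{-1}a)(cv')
\]
is a nonconstant affine function of $k$.
Fix $k$ such that $cw\ne0$ and $cz\ne0$.

If $ce=0$, let $R=I$.
Otherwise, let $R$ be the invertible matrix $R_{k'}$ with $1+k'\,ce=-cz/cw$.
In both cases, $Ra=a$ and $cR=\rho c$ for some $\rho\ne0$.
Put $\delta=-cRw/cz$.
Then $\delta\neq0$, and $\delta=1$ if $ce\ne0$.

We now choose the remaining factors.
The columns $Rw$ and $-\delta z$ have the same nonzero value under $c$.
So modulo $\Q a$, they differ by a linear combination of $v_1,\dots,v_{d-2}$.
Let $i\le d-2$ and $cx\ne0$.
By (ii), we can add any prescribed multiple of $v_i$ to $x$, modulo $\Q a$, by an element of $U_{v_i}\cup U_{v_i+a}$ that fixes $a$.
This does not change $cx$.
Doing so for $i=1,\dots,d-2$ in turn, we obtain a product $u=u_{2d-4}\cdots u_1$ with $ua=a$ and $uRw=-\delta z+\lambda a$ for some $\lambda\in\Q$.
Thus $L=\tilde suR$ satisfies
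\[
La=w\qquad\text{and}\qquad Lw=-\delta a+\lambda w .
\]

For every scalar network $f_0$, we have $L\circ\Sigma_{a,f_0}=\tilde su\circ\Sigma_{a,f_1}\circ R$ with $f_1(y)=f_0(y/\rho)$.
By~\eqref{eq:slots} and~\eqref{eq:absorb}, this is a composition of at least $n_0$ steps.
Let $\iota(\xi,\eta)=-\delta\xi a+\eta w$, which is injective because $ca=0\ne cw$.
Then
\[
(L\circ\Sigma_{a,f_0})(\iota(\xi,\eta))=\iota\bigl(\eta,\ \lambda\eta+f_0((cw)\eta)-\delta\xi\bigr).
\]
Given $f$, it remains to choose $f_0$ with $f_0((cw)\eta)=f(\eta)-\lambda\eta$. \qed
\end{proof}

\subsection{A single controller}

A controller has no clock that tells it which member of a sequence to apply.
We provide one by superimposing a large periodic motion on the computation.
The next lemma does not need primitivity.

\begin{lemma}\label{lem:merge}
Let $(A,e,c)$ be minimal with $A$ invertible, let $f_0,\dots,f_{n-1}$ be scalar networks with $n\ge2d$, and let $Y'\subseteq\R^d$ be bounded.
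There are a scalar network $f$ and rational points $o_0,\dots,o_{n-1},o_n=o_0$ such that the sets $o_j+Y'$ with $0\le j<n$ are pairwise disjoint, and
\[
T_f(o_j+x)=o_{j+1}+T_{f_j}(x)\qquad\text{for all $x\in Y'$ and $0\le j<n$.}
\]
\end{lemma}

\begin{proof}
By controllability, there is a path with $x_0=0$, $u_0=1$, and $x_j=0$ for all $j>d$.
For $j=\min J$, its output is $cx_j=\sum_{i<j}u_ih_{j-i}=h_j\ne0$.
Repeat $x_0,\dots,x_{n-1}$ periodically.
The resulting output sequence is nonzero and has $n-d\ge n/2$ consecutive zeros, so its least period is $n$.
Hence, for $0\le i<j<n$, some time shift of this path has different outputs at times $i$ and $j$.
The $n$-periodic paths form a vector space over $\Q$, which is not a finite union of proper subspaces.
So there is an $n$-periodic path $o_{j+1}=A(o_j+u_je)$ whose outputs $co_0,\dots,co_{n-1}$ are pairwise distinct.

Let $cY'\subseteq[-\rho,\rho]$.
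Scale the path so that the intervals $co_j+[-\rho,\rho]$ are pairwise disjoint.
By gluing, there is an $f$ with $f(co_j+y)=u_j+f_j(y)$ for $|y|\le\rho$.
Both assertions follow. \qed
\end{proof}

We can now combine the three parts.

\begin{theorem}\label{thm:linear}
For every nondegenerate single-loop plant, there is a scalar network such that the resulting fixed NNCS has an undecidable reachability problem.
If $0$ is not a zero of the transfer function, this holds with a fixed target set and singleton initial sets.
\end{theorem}

\begin{proof}
\emph{Normalization.}
Restrict the plant to the span of the $A^jb$, and factor out the subspace on which all $cA^j$ vanish.
This yields a minimal triple with the same transfer function.
For every controller, the span is invariant, and the projection maps executions to executions.
So an instance for the minimal triple is equivalent to the instance given by the preimages of its polyhedra, and for a singleton initial set, one rational preimage suffices.
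Thus we may assume that $(A,b,c)$ is minimal.

Then $G=q/p$, where $p$ is the characteristic polynomial of $A$ and $q$ is coprime to $p$.
Moving a linear term from the controller to the plant replaces $A$ by $A+kbc$.
This preserves minimality, keeps $q$, and replaces $p$ by $p-kq$; so it also preserves nondegeneracy.
As $p(0)$ and $q(0)$ are not both zero, we may therefore assume that $A$ is invertible.
Put $e=A^{-1}b$.
Then $(A,e,c)$ is minimal, the closed loops are the steps $T_f$, and $G(z)=\sum_{j\ge1}h_jz^{-j}$.
Moreover, $ce=-G(0)$ vanishes if and only if $0$ is a zero of the original transfer function.

\smallskip\noindent\emph{Sampling.}
Let $m=\gcd J$, and let $V$ be the span of the $A^{mi}e$ with $i\ge0$.
If $j\ge1$ is not divisible by $m$, then $cA^j$ vanishes on $V$.
Hence the triple $(A^m|_V,e,c|_V)$ inherits observability.
It is controllable and primitive by construction, and its steps are the restrictions of the maps $T_0^{m-1}\circ T_f$.
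If $V$ were a line, then $A^me=\alpha e$ for some $\alpha$, and
\[
G(z)=h_0\sum_{i\ge1}\alpha^iz^{-mi}=\frac{\alpha h_0}{z^m-\alpha},
\]
contrary to nondegeneracy.
So $\dim V\ge2$.
We apply Lemma~\ref{lem:plane} to this triple with $n_0=2d$ and obtain $\delta$ and $\iota$.

\smallskip\noindent\emph{Reduction.}
For this $\delta$, Lemma~\ref{lem:henon} yields a H\'enon-like map $H$, boxes $Z\subseteq Y$, and points $p_i$.
By Lemma~\ref{lem:plane}, there are $n\ge2d$ steps of $(A,e,c)$ with
\[
T_{f_{n-1}}\circ\dots\circ T_{f_0}\circ\iota=\iota\circ H .
\]
Let $Y'$ be the union of the bounded sets $(T_{f_{j-1}}\circ\dots\circ T_{f_0})(\iota(Y))$ for $0\le j<n$; in particular, $\iota(Y)\subseteq Y'$.
Take $f$ and $o_j$ from Lemma~\ref{lem:merge}, and write $\hat p=o_0+\iota(p)$ and $\hat Z=o_0+\iota(Z)$.
The set $\hat Z$ is a polyhedron.
For $p\in Y$, the map $T_f^n$ sends $\hat p$ to $\widehat{H(p)}$.
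The intermediate states lie in the sets $o_j+Y'$ with $0<j<n$, and hence outside $\hat Z$.

If $|\delta|\le1$, it follows that $\hat Z$ is reachable from $\hat p_i$ if and only if the $H$-orbit of $p_i$ visits $Z$.
This is undecidable.
It also proves the second assertion, since $ce\ne0$ gives $\delta=1$.

If $|\delta|>1$, then $ce=0$.
So $\Sigma_{e,f}$ has the inverse $\Sigma_{e,-f}$, and $T_f$ is a bijection.
Thus $\hat p_i$ is reachable from $\hat Z$ if and only if the $T_f^{-1}$-orbit of $\hat p_i$ visits $\hat Z$.
The $H^{-1}$-orbit of $p_i$ stays in $Y$ up to its first visit to $Z$, so this happens if and only if that orbit visits $Z$.
This is undecidable as well. \qed
\end{proof}

For instance, the point mass with a position sensor has the transfer function $1/(z-1)^2$, which is nondegenerate and has no zero.

\begin{corollary}
There are a scalar network $f$ and a polyhedron $\varphi\subseteq\R^2$ such that it is undecidable whether a given rational point reaches $\varphi$ under the map $(p,v)\mapsto(p+v,\ v+f(p))$.
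\end{corollary}

In contrast, the outputs $y_k=cx_k$ of a minimal degenerate plant satisfy $y_{k+m}=\alpha y_k+\kappa f(y_k)$.
So the exception in Theorem~\ref{thm:linear} consists of plants whose outputs are interleaved orbits of a single map of the line.
If the controller may read the whole state, we can choose the sensor and avoid this exception.

\begin{corollary}
Let $P(x,u)=Ax+Bu$ be a rational linear plant such that the matrix $(B,AB,\dots,A^{d-1}B)$ has rank at least two.
There is a shallow network $N$ such that the fixed NNCS $(P,N)$ has an undecidable reachability problem.
\end{corollary}

\begin{proof}
Let $b=Bu_0$ be a nonzero column of $B$.
If $Ab\notin\Q b$, let $K=0$.
Otherwise $B$ has rank at least two, and we choose a rational matrix $K$ with $BKb\notin\Q b$.
In both cases, $b$ and $A'b$ are independent, where $A'=A+BK$.
Choose a rational $\alpha$ that is not an eigenvalue of $A'$, and a row $c$ with $cb=1$ and $cA'b=\alpha$.
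The transfer function of $(A',b,c)$ is $z^{-1}+\alpha z^{-2}+\cdots$.
If this plant were degenerate, the function would be $1/(z-\alpha)$, but all its poles are eigenvalues of $A'$.
So Theorem~\ref{thm:linear} yields a scalar network $f$, and we take $N(x)=Kx+u_0f(cx)$. \qed
\end{proof}

\section{Decidability on the line}\label{sec:decidable}

In this section, we show that the dimension in Theorem~\ref{thm:integral} is optimal.

\begin{theorem}\label{thm:decidable}
The reachability problem is decidable for NNCS of dimension one in which the controller is an integral DNN and the plant is trivial or, more generally, given by an integral DNN.
\end{theorem}

\begin{proof}
The closed loop $F\colon\R\to\R$ is continuous and has finitely many affine pieces with integral slopes, which we can compute.
We can also compute the closed intervals $X_k=F^k(X_0)$.
After scaling the state by a positive integer, the breakpoints and intercepts of $F$ and the finite endpoints of $X_0,X_1,X_2,\varphi$ are integers.
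Let them lie in $[-M,M]$ for an integer $M\ge1$.
Choose an integer $\Lambda\ge2$ with $|F(x)|\le\Lambda\max\{|x|,M\}$ for all $x$, and let $\rho=\Lambda^3M$.

Call $(-\infty,-M)$ and $(M,\infty)$ the \emph{tails}.
Each of $X_0,X_1,X_2,\varphi$ contains a given tail or is disjoint from it.
On a tail, $F(x)=sx+t$ with $|t|\le M$.
If $s=0$, then $F(x)\in[-M,M]$.
Otherwise, $F(x)$ has the sign of $sx$, and $|x|\le|F(x)|+M$.

Consider a shortest execution $x_0,\dots,x_k$ from $X_0$ to $\varphi$, and assume $k\ge2$.
If $x_i$ with $i\le2$ lies in a tail, then $X_i$ contains this tail, so by minimality no later state lies in it.
Hence one of $x_0,x_1,x_2$ lies in $[-M,M]$.
We claim that from then on, the execution stays in $[-\rho,\rho]$.

Let $y_0\in[-M,M]$ be a state of the execution that is followed by a maximal block $y_1,\dots,y_\ell$ of states in tails.
For $\ell\le3$, the bound is clear, so let $\ell\ge4$.
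Within the block, the tail of $y_i$ determines the tail of $y_{i+1}$.
As there are two tails, $y_i$ and $y_{i+2}$ lie in the same tail for $2\le i\le\ell-2$.
Since $y_{\ell-2}\notin\varphi$, also $y_\ell\notin\varphi$, so the execution continues with a state in $[-M,M]$.
The slopes at $y_2$ and $y_3$ are nonzero, hence so are those at $y_{\ell-1}$ and $y_\ell$.
This gives $|y_\ell|\le2M$ and $|y_{\ell-1}|\le3M$.
The states $y_2,y_4,\dots$ of the block arise by iterating one affine map, whose slope is positive because $y_2$ and $y_4$ have the same sign.
So they form a monotone sequence.
Its first and last members, and thus all members, have absolute value at most $\Lambda^2M$.
The states with odd index then have absolute value at most $\rho$, which proves the claim.

Now compute $Z_0=(X_0\cup X_1\cup X_2)\cap[-\rho,\rho]$ and $Z_{i+1}=Z_i\cup(F(Z_i)\cap[-\rho,\rho])$.
Each $Z_i$ is a union of closed intervals with integral endpoints in $[-\rho,\rho]$, so the sequence stabilizes at some set $Z$.
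All points of $Z$ are reachable.
By the claim, $\varphi$ is reachable if and only if it meets $X_0\cup X_1\cup Z$. \qed
\end{proof}

\section{Conclusion}

For the trivial plant and integral weights, we determined the smallest dimension and depth at which reachability for NNCS is undecidable: two state variables and one hidden layer, attained together by one fixed network.
We then showed that undecidability does not rely on the trivial plant.
With rational weights, a network with one input, one output, and one hidden layer suffices for every nondegenerate single-loop plant, and a shallow network suffices for every linear plant with at least two controllable dimensions.
We have not addressed the smallest possible width of the hidden layer, nor degenerate plants with rational weights.

\end{document}
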